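\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gm}{{\G^m}}
\newcommand{\Gc}{{\G^C}}
\newcommand{\Anc}{\mathrm{Anc}}

\title{Note on d-separation in Cluster-DAGs with cycles:\\ a linear-time criterion and a dichotomy}
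\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster-DAG with cycles stands for a class of acyclic graphs. The known complete criteria for d-separation throughout this class search an exponential family of subgraphs. We replace the search by ordinary d-separation in explicit layered graphs, whose number is controlled by the clusters of size one and two. If every strongly connected component has a \emph{tame} type, one graph suffices, and each rule of the do-calculus is decided in linear time. No further type can be allowed: each of the others makes the problem coNP-complete and, with no complexity assumption, excludes any single graph of polynomial size.
\end{abstract}

\section{Definitions and notations}

The setting is that of \citet{yvernes2025note}.

\paragraph{Graphs.} A mixed graph has arrows $\to$ and bidirected edges $\leftrightarrow$. It is an ADMG if it has no directed cycle. A path has distinct vertices and, unless called directed, may traverse arrows in either direction. Each vertex is its own ancestor. A \emph{component} is a strongly connected component for the arrows.

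\paragraph{Separated sets.} A path is active given $\Z$ if its colliders are ancestors of $\Z$ and its other vertices lie outside $\Z$. When no path from $\X$ to $\Y$ is active, $\Z$ d-separates $\X$ and $\Y$. We use this definition in all mixed graphs, cyclic or not.

\paragraph{Mutilated graph.} To obtain $\G_{\overline{\A}\underline{\B}}$ from $\G$, delete the edges having an arrowhead in $\A$ and the arrows leaving a vertex of $\B$.

\begin{definition}[Cluster-DAG]
A cluster-DAG (C-DAG) $\Gc$ is a mixed graph, with cycles and self-loops allowed, whose vertices are disjoint non-empty sets of variables, called clusters. An ADMG $\Gm$ on the variables is \emph{compatible} with $\Gc$ if, for all clusters $U$ and $V$, possibly equal, $\Gc$ has the edge $U\to V$ (resp.\ $U\leftrightarrow V$) exactly when $\Gm$ has such an edge from a variable of $U$ to a different variable of $V$.
\end{definition}

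All C-DAGs below are \emph{admissible}: they have a compatible graph. We write $n$ and $e$ for the numbers of clusters and edges, and $\#V$ for the size of $V$. A \emph{singleton} is a cluster of size one and a \emph{pair} is a cluster of size two.

A \emph{labelled graph} is a mixed graph without self-loops in which each vertex carries at most one cluster as its label. In such a graph, a set of clusters stands for the set of vertices that they label. Compatible graphs are labelled graphs.

\begin{definition}[Queries and representations]
A \emph{query} is a tuple $Q=(\X,\Y,\Z,\A,\B)$ of sets of clusters, with $\X,\Y,\Z$ pairwise disjoint. It \emph{holds} in a labelled graph $\R$ if $\Z$ d-separates $\X$ and $\Y$ in $\R_{\overline{\A}\underline{\B}}$, and \emph{fails} in $\R$ otherwise. It is \emph{valid} if it holds in every compatible graph. A \emph{representation} of $\Gc$ is a labelled graph in which exactly the valid queries hold.
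\end{definition}

Given a query, we always write $\T=\X\cup\Y\cup\Z$.

\section{Main problem}

Valid queries are the premises on which the do-calculus \citep{pearl1995} can be applied to clusters. \citet{anand2023} proved that d-separation in $\Gc$ itself is sound and complete when $\Gc$ is acyclic. \citet{ferreira2025} extended this to cyclic C-DAGs in which the sizes are unknown, or every singleton is alone in its component. They also showed that completeness can be lost otherwise.

For arbitrary sizes, \citet[Theorem 4]{yvernes2025note} proved that a query is not valid exactly when an unfolded graph contains a connecting structure whose union with a minimal compatible graph is acyclic. \citet{yvernes2025relaxing} turned this into an atomically complete calculus and showed that sizes can be truncated at three. These criteria leave an exponential family of structures to be searched. The latter paper mentions, without pursuing it, the alternative of building one graph on which standard d-separation applies. \citet{li2026} proposes a polynomial test based on $\sigma$-separation and presents it as atomically complete; Theorem~\ref{th:dichotomy} shows that no polynomial test is exact for all prescribed sizes unless $\mathrm P=\mathrm{NP}$.

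\begin{problem}\label{pb:main}
Which components can be allowed in a C-DAG if validity is to be decidable in polynomial time? Which can be allowed if the C-DAG is to have a representation of polynomial size?
\end{problem}

We classify components by the following data.

\begin{definition}[Types]\label{def:type}
The \emph{type} of a component $K$ is $(D,\varepsilon)$. Here $D$ is the DAG formed by the singletons of $K$ and the arrows between them, up to isomorphism. The bit $\varepsilon$ is $1$ if some arrow goes from a singleton of $K$ to a pair of $K$, and $0$ otherwise.
\begin{itemize}
\item $D$ is \emph{complete} if any two of its vertices are adjacent. This includes $|D|\le1$.
\item $D$ is \emph{ranked} if its vertices split into non-empty sets $L_1,\dots,L_q$ such that every arrow increases the index, and every vertex of $L_i$ is a parent of every vertex of $L_{i+1}$.
\end{itemize}
A type is \emph{tame} if $D$ is complete, or if $D$ is ranked and $\varepsilon=0$. Otherwise it is \emph{wild}. A component is tame or wild according to its type.
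\end{definition}

Both questions have the same answer: the tame types and no others (assuming $\mathrm P\ne\mathrm{NP}$ for the first question only). Theorem~\ref{th:criterion} gives a criterion for all C-DAGs, which takes linear time and uses one graph when all components are tame. Theorem~\ref{th:dichotomy} adds the lower bounds for every wild type.

\section{A characterisation of d-separation by connectivity}

\begin{definition}
The \emph{core} of a labelled graph $\R$ for a query $Q$ is the subgraph of $\R_{\overline{\A}\,\underline{\B\cup\Z}}$ induced by the ancestors of $\T$ in that graph.
\end{definition}

For DAGs, the next lemma is the pruning test of \citet[Chapter 4]{darwiche2009}. We need it with cycles, and prove it with the rerouting argument of \citet[Theorem 1]{yvernes2025note}. The proof applies to arbitrary sets of vertices.

\begin{lemma}\label{lem:core}
$Q$ fails in $\R$ if and only if the core contains a path from $\X$ to $\Y$.
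\end{lemma}

\begin{proof}
Deleting the arrows out of $\Z$ changes neither $\Anc(\Z)$ nor $\Anc(\T)$.
\begin{itemize}
\item $\Rightarrow$: An active path uses no arrow out of $\Z$. Each of its vertices is an ancestor of an endpoint or of a collider. So it lies in the core.

\item $\Leftarrow$: In the core, take a path $\pi$ from $\X$ to $\Y$ with the fewest colliders outside $\Anc(\Z)$. Its inner non-colliders have outgoing arrows, so they are not in $\Z$. Suppose that a collider $c$ is not in $\Anc(\Z)$. Up to exchanging $\X$ and $\Y$, the core has a directed path $\rho$ from $c$ to $\X$. Let $w$ be the last vertex of $\rho$ on the part of $\pi$ from $c$ to $\Y$. Follow $\rho$ backwards from its end to $w$, then $\pi$ to $\Y$. The colliders of this path are colliders of $\pi$ located strictly after $c$, contradicting the choice of $\pi$. Hence $\pi$ is active.\qedhere
\end{itemize}
\end{proof}

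A \emph{folding} from $\R$ to $\R'$ is a label-preserving map on vertices which sends each edge either to an edge with the same marks or to a single vertex.

\begin{lemma}\label{lem:fold}
If $Q$ fails in $\R$ and there is a folding from $\R$ to $\R'$, then $Q$ fails in $\R'$.
\end{lemma}

\begin{proof}
Mutilation depends only on labels. So the folding sends the core into the core, and a path from $\X$ to $\Y$ to a walk from $\X$ to $\Y$. Apply Lemma~\ref{lem:core}.
\end{proof}

\begin{lemma}\label{lem:forest}
If $Q$ fails in $\R$, then it fails in a spanning subgraph of $\R$ which is a forest.
\end{lemma}

\begin{proof}
For each vertex of the core outside $\T$, select the first arrow of a shortest directed path to $\T$ in the core. The selected arrows contain no directed cycle, and at most one leaves each vertex, so they form a forest. Extend it to a maximal spanning forest of the core. All its vertices are still ancestors of $\T$, and it joins $\X$ to $\Y$. Add the remaining vertices as isolated ones and apply Lemma~\ref{lem:core}.
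\end{proof}

The premises of Pearl's first two rules are queries. For disjoint $\W,\X,\Y,\Z$, the premise of Rule 3 is that $\Z\cup\W$ d-separates $\X$ and $\Y$ in $\R_{\overline{\W\cup\X_0}}$, where $\X_0$ consists of the vertices of $\X$ that are not ancestors of $\Z$ in $\R_{\overline{\W}}$. The intervention vertex of \citet{pearl1995} turns this premise into a query too.

\begin{lemma}\label{lem:rule3}
Let $\R^+$ be $\R$ with a new vertex $F$ and arrows from $F$ to all vertices of $\X$. The premise of Rule 3 holds in $\R$ if and only if $(\{F\},\Y,\Z\cup\W,\W,\emptyset)$ holds in $\R^+$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:core}, we may delete $\W$ and the arrows out of $\Z$. Let $\N$ be the subgraph of $\R$ then induced by $\Anc(\Y\cup\Z)$. The query fails in $\R^+$ exactly when $\N$ has a path from $\X$ to $\Y$. Let $\Gamma$ be the core for the premise of Rule 3.

A vertex of $\Gamma$ outside $\X_0$ is an ancestor of $\T\setminus\X_0$, so it is in $\N$. A vertex of $\X_0$ that is not isolated in $\Gamma$ is a parent of such a vertex. Thus a path from $\X$ to $\Y$ in $\Gamma$ lies in $\N$.

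Conversely, suppose that $\N$ has such a path. If $\N$ avoids $\X_0$, then $\N\subseteq\Gamma$. Otherwise there is a directed path from $\X_0$ to $\Y$, and its part starting at its last vertex in $\X_0$ lies in $\Gamma$.
\end{proof}

\section{Basic properties of schedules}

Compatible graphs and layered graphs can both be described by attaching times to clusters.

\begin{definition}
A \emph{schedule} $S$ gives each cluster $V$ a finite non-empty set $S(V)\subset\mathbb R$. The graph $\G[S]$ has a vertex $(V,t)$, labelled $V$, for each $t\in S(V)$. Between distinct vertices it has the edges
\begin{align*}
(U,s)\to(V,t)&\quad\text{if $U\to V$ is in $\Gc$ and $s\le t$,}\\
(U,s)\leftrightarrow(V,t)&\quad\text{if $U\leftrightarrow V$ is in $\Gc$.}
\end{align*}
The schedule is \emph{exact} if its sets are pairwise disjoint, $|S(V)|=\#V$ for all $V$, and every arrow $U\to V$ with $U\ne V$ satisfies
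\begin{equation}\label{eq:arrow}
\min S(U)<\max S(V).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:exact}
If $S$ is exact, then $\G[S]$ is compatible with $\Gc$. Every compatible graph is a subgraph of $\G[S]$ for some exact $S$.
\end{proposition}

\begin{proof}
If $S$ is exact, arrows strictly increase time, so $\G[S]$ is acyclic. Arrows between distinct clusters are realised by \eqref{eq:arrow}, and bidirected edges between them by definition. Self-loops are realised because, by admissibility, they do not occur on singletons. For the second statement, use as times the positions of the variables in a topological order.
\end{proof}

Fix a query, and let $\Hc$ be $(\Gc)_{\overline{\A}\,\underline{\B\cup\Z}}$ without its self-loops. On a directed path to $\T$, an arrow inside a cluster can be skipped. Therefore $(V,t)$ is in the core of $\G[S]$ if and only if $\Hc$ has a directed walk
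\begin{equation}\label{eq:walk}
V=V_0\to\dots\to V_r\in\T\quad\text{with times}\quad t=t_0\le\dots\le t_r,\quad t_i\in S(V_i),
\end{equation}
where $r=0$ is allowed.

\begin{definition}[Link graph]
A cluster $V$ is \emph{alive} if some $(V,t)$ is in the core of $\G[S]$. The largest such $t$ is its \emph{deadline} $d_S(V)$. The \emph{link graph} of $S$ is the undirected graph on the alive clusters which joins $U$ and $V$ when $\Hc$ contains $U\leftrightarrow V$, or when $\Hc$ contains $U\to V$ and $\min S(U)\le d_S(V)$.
\end{definition}

By \eqref{eq:walk}, the core contains every $(V,t)$ with $V$ alive and $t\le d_S(V)$.

\begin{proposition}\label{prop:link}
$Q$ fails in $\G[S]$ if and only if the link graph has a path from $\X$ to $\Y$.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:core} in both directions.
\begin{itemize}
\item $\Rightarrow$: Every edge of the core between distinct clusters gives a link.

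\item $\Leftarrow$: Take a shortest path of links, so that its inner clusters avoid $\X\cup\Y$. Write $V^-=(V,\min S(V))$ and $V^+=(V,d_S(V))$. Each link gives an edge $U^+\leftrightarrow V^+$ or $U^-\to V^+$ of the core. It remains to join $V^-$ to $V^+$ for each inner cluster $V$ that is the tail of one of these arrows. Such a cluster is not in $\Z$, hence not in $\T$. By \eqref{eq:walk}, $V^+$ has a child in the core that belongs to another cluster. This is also a child of $V^-$.\qedhere
\end{itemize}
\end{proof}

So only two times of each cluster matter. The next statement plays the role of the arrow-moving arguments of \citet{yvernes2025note}.

\begin{corollary}\label{cor:exchange}
Let $S$ have pairwise disjoint sets, and let $Q$ fail in $\G[S]$. Suppose that a schedule $S'$ satisfies $d_S(V)\in S'(V)$ and $\min S'(V)\le\min S(V)$ for every $V$ alive under $S$. Then $Q$ fails in $\G[S']$.
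\end{corollary}

\begin{proof}
An alive cluster outside $\T$ has an alive child in $\Hc$ with a strictly larger deadline. By downward induction on deadlines, every $(V,d_S(V))$ is thus in the core of $\G[S']$. Hence $d_{S'}\ge d_S$, and every link of $S$ is a link of $S'$.
\end{proof}

\section{d-separation in C-DAGs}

\subsection{Layered graphs}

In a wild component $K$, call the singletons \emph{rigid}, and the pairs too if $\varepsilon=1$. Let $k_K$ be the number of variables in the rigid clusters of $K$, and put
\[
\kappa=\prod_{K\text{ wild}}k_K!\,.
\]

\begin{definition}[Layering]\label{def:layering}
Fix a topological order of the components, and give them successive blocks of consecutive integers, called levels. A \emph{layering} is a schedule of the following form on each component $K$, whose block is written $1,\dots,q$.
\begin{itemize}
\item[(I)] \emph{$D$ is complete}, with topological order $h_1,\dots,h_\ell$. Then $q=\ell+2$ and $S(h_i)=\{i+1\}$. Every other cluster has $S(V)=\{1,q\}$.

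\item[(II)] \emph{$K$ is tame and $D$ is not complete}, with ranks $L_1,\dots,L_q$. Then $S(h)=\{i\}$ for $h\in L_i$. Every other cluster is called \emph{free} and has $S(V)=\{1,\dots,q\}$.

\item[(III)] \emph{$K$ is wild.} Then $q=k_K$. The sets of the rigid clusters partition the block, have sizes $\#V$, and satisfy \eqref{eq:arrow} for all arrows between distinct rigid clusters of $K$. Every other cluster is called \emph{free} and has $S(V)=\{1,\dots,q\}$.
\end{itemize}
We call $\G[S]$ a \emph{layered graph}.
\end{definition}

Only case (III) involves a choice. There are at most $\kappa$ layerings, and exactly one if all components are tame. A layering does not depend on the query and uses at most $3n$ levels, so a layered graph has at most $3n^2$ vertices. This graph need not be compatible: it may have cycles, and more copies of a cluster than the cluster has variables.

For example, take the cycle $a\to b\to M\to a$, where $a,b$ are singletons and $\#M\ge2$. Its layered graph is $(M,1)\to(a,2)\to(b,3)\to(M,4)$. Deleting the arrow out of $a$ separates $a$ from $b$ in this graph, although it does not separate them in $\Gc$.

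\subsection{A graphical criterion}

\begin{theorem}[Layered criterion]\label{th:criterion}
For any C-DAG and any query $Q$, the following are equivalent:
\begin{enumerate}
\item $Q$ is not valid.
\item $Q$ fails in some layered graph.
\item The link graph of some layering has a path from $\X$ to $\Y$.
\end{enumerate}
This can be decided in time $O(\kappa(n+e))$, hence in time $O(n+e)$ if all components are tame.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:link} gives $2\Leftrightarrow3$.

\medskip\noindent$1\Rightarrow2$: Let $Q$ fail in a compatible graph $\Gm$. Let $\Gamma$ be its core and $<$ a topological order of $\Gm$. In each wild component, number the variables of the rigid clusters according to $<$. Condition \eqref{eq:arrow} holds between rigid clusters because $\Gm$ realises every arrow. This defines a layering $S$. We give each variable of $\Gamma$ a level of its cluster so that, after some harmless deletions, no arrow decreases the level. Arrows between different components always increase it.
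\begin{itemize}
\item In cases (II) and (III), the variables of non-free clusters already have levels. These are non-decreasing along $<$; in case (II) this is because $\Gm$ contains $D$. Give a variable of a free cluster the level of the last non-free variable of $K$ before it, or level $1$ if there is none. Levels are then non-decreasing along $<$ on all of $K$.

\item In case (I), singletons keep their levels. Call any other variable of $K$ in $\Gamma$ \emph{early} if it has a directed path in $\Gamma$ to a singleton of $K$, and \emph{late} otherwise. Early variables get level $1$ and late ones level $q$. In $\Gamma$, the children in $K$ of a late variable are late. So the only decreasing arrows are those $h\to w$ with $h$ a singleton of $K$ and $w$ early.

Consider such an arrow. Let $\rho$ be a directed path in $\Gamma$ from $w$ to a singleton of $K$, stopped at the first one, $h'$. This path stays in $K$, and $h<h'$. Since $D$ is complete, $\Gm$ contains $h\to h'$. This arrow survives the mutilation, because $h$ is the tail and $h'$ the head of arrows of $\Gamma$. So it belongs to $\Gamma$. Neither it nor any arrow of $\rho$ is decreasing.
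\end{itemize}
Let $\Gamma'$ be $\Gamma$ without the decreasing arrows. The ends of a deleted arrow $h\to w$ remain joined through $h'$, so $\Gamma'$ has a path from $\X$ to $\Y$. Every vertex outside $\T$ still has a child, so by acyclicity it is still an ancestor of $\T$. Thus $Q$ fails in $\Gamma'$. The levels define a folding from $\Gamma'$ to $\G[S]$, and Lemma~\ref{lem:fold} applies.

\medskip\noindent$2\Rightarrow1$: Let $Q$ fail in the layered graph $\G[S]$. By Lemma~\ref{lem:forest}, it fails in a spanning forest $\F$. Add to the times of the vertices distinct numbers in $(0,1)$ that increase along a topological order of $\F$. The resulting schedule $S'$ has disjoint sets and $\G[S']$ contains $\F$, so $Q$ fails in $\G[S']$. Strict inequalities between levels are preserved.

We build an exact schedule $S''$. A cluster that is not free keeps $S'(V)$. A free cluster $V$ receives:
\begin{itemize}
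\item the time $d_{S'}(V)$ if $V$ is alive under $S'$, and any one time of $S'(V)$ otherwise;
\item a time smaller than all times of $S'$;
\item if $\#V\ge3$, a time larger than all times of $S'$.
\end{itemize}
Each cluster now has at most $\#V$ times, and we add arbitrary ones until it has $\#V$. All new times are chosen distinct from each other and from those of $S'$. By Corollary~\ref{cor:exchange}, $Q$ fails in $\G[S'']$. It remains to check \eqref{eq:arrow} for each arrow $U\to V$ with $U\ne V$.
\begin{itemize}
\item If $U$ and $V$ lie in different components, it holds because each has kept a time from its own block.
\item Within a component of case (I), it holds for $S$, hence for $S''$.
\item Within a component of case (II) or (III), it holds if $U$ is free, by the small time of $U$. If neither cluster is free, it holds for $S$, hence for $S''$. Suppose finally that only $V$ is free. Then $V$ is not a pair: if $\varepsilon=1$, pairs are rigid, and if $\varepsilon=0$, then $U$ is a singleton and has no pair of $K$ as a child. So $V$ has received a large time, and \eqref{eq:arrow} holds.
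\end{itemize}
By Proposition~\ref{prop:exact}, $\G[S'']$ is compatible. Hence $Q$ is not valid.

\medskip\noindent\emph{Running time.} The components and their cases are found in linear time. Indeed, completeness is checked by counting arrows. In a ranked DAG, $L_i$ must consist of the vertices whose longest incoming directed path has $i$ vertices, and it suffices to count the arrows between consecutive sets. The at most $\kappa$ candidate layerings are then listed and checked in linear time each.

For a layering, each $S(V)$ is an interval or has two elements. So $f_V(t)=\max\{s\in S(V):s\le t\}$ is computed in constant time. Keep one bucket per level. Mark each $V\in\T$ and put it in bucket $\max S(V)$. Empty the buckets from the highest to the lowest. When a cluster leaves bucket $t$, mark each unmarked parent $U$ of it in $\Hc$ with $\min S(U)\le t$, and put $U$ in bucket $f_U(t)$.

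If $V$ enters bucket $t$, a walk \eqref{eq:walk} from $(V,t)$ has been found. Conversely, given a walk \eqref{eq:walk}, we claim that each $V_i$ enters a bucket at least $t_i$. This is true for $V_i\in\T$. Otherwise, by backward induction, $V_{i+1}$ leaves a bucket at least $t_i$. So $V_i$ is marked then or earlier, from a bucket $t\ge t_i$, and $f_{V_i}(t)\ge t_i$. The procedure therefore finds the alive clusters and their deadlines in time $O(n+e)$. One search of the link graph completes the test.
\end{proof}

\begin{corollary}[Do-calculus]\label{cor:calculus}
The premise of each of Pearl's three rules, for given sets of clusters, holds in all compatible graphs if and only if it holds in all layered graphs. This is decidable in time $O(\kappa(n+e))$.
\end{corollary}

\begin{proof}
Only Rule 3 needs an argument. Add to $\Gc$ a singleton $F$ with arrows to the clusters of $\X$. It forms a tame component, which we place first. The new layered graphs are the graphs $\G[S]^+$. Each $(\Gm)^+$ is compatible with the new C-DAG, and each graph compatible with it is a subgraph of some $(\Gm)^+$. Apply Theorem~\ref{th:criterion} and Lemma~\ref{lem:rule3}.
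\end{proof}

\begin{corollary}[Representations]\label{cor:rep}
Every C-DAG has a representation with at most $3n^2\min(\kappa,16^n)$ vertices. If all components are tame, the layered graph is a representation, and there is also one which is an ADMG with $O(n^4)$ vertices.
\end{corollary}

\begin{proof}
A query fails in a disjoint union exactly when it fails in one of the parts. Take the union of all layered graphs, or only of one witness for each query that is not valid. There are at most $16^n$ queries.

Given a representation $\R$ with $r$ vertices, make copies $w^1,\dots,w^r$ of each vertex $w$. Put $u^i\to w^j$ if $u\to w$ and $i<j$, and $u^i\leftrightarrow w^j$ if $u\leftrightarrow w$. This ADMG folds to $\R$, and every forest in $\R$ embeds in it by a topological order. By Lemmas~\ref{lem:fold} and~\ref{lem:forest}, it is a representation.
\end{proof}

The theorem also weakens the assumption of \citet{ferreira2025}.

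\begin{corollary}
Suppose that each component either has at most one singleton, or contains no arrow from a singleton to a cluster of size at most two. Then $\Gc$, without its self-loops, is a representation of itself.
\end{corollary}

\begin{proof}
Each component is in case (I) with $\ell\le1$, or in case (II) with $q=1$. The layered graph folds to $\Gc$. Conversely, every forest $\F$ in $\Gc$ embeds in the layered graph. In case (II) there is only one copy of each cluster. In case (I), send the clusters that are proper ancestors of the singleton in $\F$ to level $1$, and the other non-singletons to level $q$. Apply Lemmas~\ref{lem:fold} and~\ref{lem:forest}.
\end{proof}

\subsection{Wild components encode Boolean formulas}

Let $\varphi$ be a CNF formula with variables $z_1,\dots,z_\nu$ and $\mu\ge1$ non-empty clauses. Let $O$ be its set of occurrences of literals. For a set $I\subseteq O$ of \emph{enabled} occurrences, $\varphi_I$ is obtained by deleting the other occurrences. An empty clause is false.

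\begin{definition}
An \emph{encoding} of $\varphi$ with type $\tau$ consists of:
\begin{itemize}
\item a C-DAG in which each component is a single cluster or has type $\tau$;
\item a query $(\X,\Y,\Z,\A,\emptyset)$;
\item distinct clusters $C_o$, for $o\in O$, outside $\T\cup\A$.
\end{itemize}
Let $Q_I$ be obtained by adding the clusters $C_o$ with $o\notin I$ to both $\Z$ and $\A$. We require, for all $I$, that $Q_I$ is valid exactly when $\varphi_I$ is unsatisfiable.
\end{definition}

For a fixed type, both constructions below take polynomial time and have $O(\nu+|O|)$ clusters. Both are admissible, as they have no self-loop and no directed cycle of singletons: order the singletons topologically, and give every other cluster one time before them and one after them.

The first construction adapts the staged graph used by \citet{gabow1976} for paths avoiding forbidden pairs.

\begin{proposition}\label{prop:pairs}
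If $D$ is not complete, every $\varphi$ has an encoding with type $(D,1)$.
\end{proposition}

\begin{proof}
\emph{Construction.} Start from one copy of $D$, made of singletons. Choose non-adjacent vertices $x,y$, with $x$ before $y$ in a topological order. Define the following stages.
\begin{itemize}
\item Stage $0$ is $\{x\}$ and stage $\nu+\mu+1$ is $\{y\}$.
\item For $1\le i\le\nu$, stage $i$ consists of two pairs $P_{i,0}$ and $P_{i,1}$.
\item For $1\le j\le\mu$, stage $\nu+j$ has a pair $C_o$ for each occurrence $o$ in clause $j$.
\end{itemize}
Put all arrows from each stage to the next, all arrows $P_{i,\beta}\to x$, and all arrows $y\to C_o$. Add a \emph{conflict arrow} $C_o\to P_{i,\beta}$ whenever $z_i=\beta$ makes $o$ false. If $|D|>2$, add a pair $J$ with arrows to and from all vertices of $D$. The result is strongly connected and has type $(D,1)$.

Let $\W_0$ be the set of clusters in no stage. For $\W\supseteq\W_0$ avoiding $x$ and $y$, put
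\[
Q(\W)=(\{x\},\{y\},\W,\W\cup\{x\},\emptyset).
\]
After this mutilation, no collider is an ancestor of $\W$ and no edge has an arrowhead at $x$. So in any labelled graph,
\begin{equation}\label{eq:directed}
Q(\W)\text{ fails}\iff\text{some directed path from $x$ to $y$ avoids }\W.
\end{equation}

\emph{Claim.} $Q(\W)$ is not valid if and only if one can choose a cluster outside $\W$ in each stage with no conflict arrow between chosen clusters.
\begin{itemize}
\item $\Rightarrow$: By Proposition~\ref{prop:exact}, some $\G[S]$ with $S$ exact has a path as in \eqref{eq:directed}. An arrow raises the stage by at most one. So the path visits every stage, and the first visits come in increasing order. Choose the clusters of these first visits. A chosen $P_{i,\beta}$ has a time before that of $x$, because of $P_{i,\beta}\to x$. As it is a pair, it is visited at time $\max S(P_{i,\beta})$. In the same way, $y\to C_o$ forces a chosen $C_o$ to be visited at time $\min S(C_o)$. Hence $\max S(P_{i,\beta})<\min S(C_o)$, and \eqref{eq:arrow} excludes $C_o\to P_{i,\beta}$.

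\item $\Leftarrow$: Order the variables in three groups. The first has one variable of every pair except the chosen $C_o$. The second lists $D$ in the topological order above, with one variable of each chosen pair inserted just after $x$, in order of stage. The third has one variable of every pair except the chosen $P_{i,\beta}$. Condition \eqref{eq:arrow} holds if $U$ meets the first group or $V$ meets the third. Any other arrow goes from a singleton or a chosen $C_o$ to a singleton or a chosen $P_{i,\beta}$. It is not a conflict arrow, so it lies in $D$, leaves $x$ for stage $1$, or enters $y$ from stage $\nu+\mu$. It then satisfies \eqref{eq:arrow} too. The schedule is exact, and the inserted variables give a directed path from $x$ to $y$ avoiding $\W$.
\end{itemize}
Take $Q(\W_0)$ as the query of the encoding. For $Q_I$, a choice as in the claim is an assignment together with a true enabled occurrence in each clause.
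\end{proof}

The second construction uses the classical obstruction to weak orders.

\begin{lemma}\label{lem:ranked}
A DAG that is not ranked has distinct vertices $a,b,v$ such that $a$ is an ancestor of $b$, and $v$ is neither an ancestor nor a descendant of either.
\end{lemma}

\begin{proof}
Suppose there is no such triple, and write $\prec$ for proper ancestry. Then being equal or incomparable is an equivalence relation. If $a\prec b$ and $a'$ is equivalent to $a$, then $a'$ is comparable with $b$. As $b\prec a'$ would give $a\prec a'$, we get $a'\prec b$. The same argument applies on the side of $b$, so the classes are totally ordered. A directed path between consecutive classes must be a single arrow. Hence the DAG is ranked.
\end{proof}

\begin{proposition}\label{prop:switch}
If $D$ is not ranked, every $\varphi$ has an encoding with type $(D,0)$.
\end{proposition}

\begin{proof}
\emph{Switches.} A \emph{junction} is a singleton with no outgoing arrow; all junctions will be in $\T$. Let $r,p,p',s$ be junctions, and take $a,b,v$ from Lemma~\ref{lem:ranked}. The switch $(r;p,p';s)$ consists of a new copy of $D$, made of singletons, two new clusters $M,M'$ of size three, and the edges
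\[
b\to M\to v\to M'\to a,\qquad v\to r,\qquad p\leftrightarrow b\leftrightarrow p',\qquad a\leftrightarrow s.
\]
If $|D|>3$, add a cluster $J$ of size three with arrows to and from all vertices of the copy. The new clusters form a component of type $(D,0)$. Put $a$ in $\Z$. Put $J$ and the vertices of the copy other than $a,b,v$ in both $\Z$ and $\A$. Of the edges of the switch, $\Hc$ then retains only those displayed.

A layering amounts to a topological order of each copy of $D$. Write $t(\cdot)$ for the levels of singletons. The clusters $v$ and $M$ are alive with deadline $t(v)$, and $a$ and $M'$ are alive with deadline $t(a)$. So the link graph always contains the paths $M,v,r$ and $M',a,s$. It links $v$ to $M'$ exactly when $t(v)<t(a)$. If $b$ has been added to $\Z$ and $\A$, it is isolated. Otherwise $b$ is alive exactly when $t(b)<t(v)$, and it is then linked to $M$, $p$ and $p'$. Since $t(a)<t(b)$, the switch is in exactly one of three states:
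\begin{itemize}
\item \emph{high}, if $t(b)<t(v)$ and $b\notin\A$: it joins $r$ to $p$ and $p'$, and makes no other connection between junctions;
\item \emph{low}, if $t(v)<t(a)$: it joins only $r$ to $s$;
\item \emph{idle}, otherwise: it joins no two junctions.
\end{itemize}
As $v$ is incomparable with $a$ and $b$, each switch can independently be made low, or high if $b\notin\A$.

\smallskip
\emph{Construction.} Take junctions $c_0,\dots,c_\mu$, junctions $u_1,\dots,u_\nu$, and a junction $r_o$ for each $o\in O$. Write $u_0=c_\mu$. Let $\X=\{c_0\}$ and $\Y=\{u_\nu\}$, and put the other junctions in $\Z$. The \emph{route} $(i,\beta)$ lists, in any order, the junctions $r_o$ of the occurrences made false by $z_i=\beta$, and ends with $u_i$. Install the following switches.
\begin{itemize}
\item For each variable $z_i$, the switch $(u_{i-1};p,p;s)$, where $p$ and $s$ are the first junctions of the routes $(i,1)$ and $(i,0)$.
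\item For each occurrence $o$ in clause $j$, the switch $(r_o;c_{j-1},c_j;s)$, where $s$ follows $r_o$ on its route. Let $C_o$ be the vertex $b$ of this switch.
\end{itemize}
By Theorem~\ref{th:criterion}, $Q_I$ is not valid exactly when, for some layering, the switches connect $c_0$ to $u_\nu$. We show that this is equivalent to the satisfiability of $\varphi_I$.
\begin{itemize}
\item Let an assignment satisfy $\varphi_I$. Make the switch of $z_i$ high if $z_i=1$, and the switch of $o$ high if $o$ is true and enabled. Make all other switches low. Each $c_{j-1}$ is joined to $c_j$ by a high occurrence. The occurrences on the routes $(i,z_i)$ are false, hence low, so these routes lead from $c_\mu$ to $u_\nu$.

\item Conversely, suppose that the switches connect $c_0$ to $u_\nu$. Draw a \emph{pointer} from $r$ to $s$ for each low switch, and from $r$ to $p$ for each high variable switch. For each high occurrence $o$ in clause $j$, draw \emph{clause edges} from $r_o$ to $c_{j-1}$ and $c_j$. These account for all connections between junctions.

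At most one pointer leaves each junction, and pointers advance along the routes. So they form a forest in which each tree has exactly one \emph{root}, a junction with no outgoing pointer. The junctions $c_0,\dots,c_{\mu-1}$, the junction $u_\nu$ and the $r_o$ of high occurrences are distinct roots. A path from $u_\nu$ to $c_0$ must therefore leave the tree of $u_\nu$ by a clause edge. The only end of a clause edge that can lie in this tree is $c_\mu$.

Thus the pointers lead from $u_0=c_\mu$ to $u_\nu$. For each $i$ they run through a route $(i,\beta_i)$, all of whose occurrences are low. Under the assignment $z_i=\beta_i$, every high occurrence is then true, and it is enabled. Moreover, $c_0,\dots,c_\mu$ and the $r_o$ of high occurrences lie in distinct trees. After contracting the trees only clause edges remain, so connecting $c_0$ to $c_\mu$ requires a high occurrence in every clause. The assignment satisfies $\varphi_I$.\qedhere
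\end{itemize}
\end{proof}

\begin{remark}
The connections that a switch can make form a triangle with a pendant edge. This pattern, and the form of the theorem below, were suggested by the dichotomy of \citet{szeider2003} for paths with forbidden transitions. His result is not used in the proofs.
\end{remark}

\section{Solving Problem \ref{pb:main}}

Besides the NP-completeness of satisfiability, we use one external result. \citet{alon1987} proved that a monotone circuit which detects cliques of size $k=\lfloor\frac14(g/\log g)^{2/3}\rfloor$ in graphs on $g$ vertices has size $\exp(\Omega((g/\log g)^{1/3}))$.

\begin{theorem}[Dichotomy]\label{th:dichotomy}
Let $\mathfrak T$ be any set of types. Consider the class of C-DAGs in which each component is a single cluster or has its type in $\mathfrak T$.
\begin{enumerate}
\item If all types in $\mathfrak T$ are tame, then validity of a query is decidable in time $O(n+e)$, and so is the applicability of each rule of the do-calculus to all compatible graphs. Each C-DAG of the class has a representation with at most $3n^2$ vertices.

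\item If $\mathfrak T$ contains a wild type, then deciding validity on the class is coNP-complete. Moreover, for infinitely many $n$, the class contains a C-DAG whose representations all have at least $2^{n^{1/13}}$ vertices.

\item If $\mathfrak T$ contains a wild type $(D,1)$, the last bound improves to $2^{(n-|D|-1)/4}$. This is optimal up to the constant factor in the exponent.
\end{enumerate}
\end{theorem}

\begin{proof}\leavevmode
\begin{enumerate}
\item A component with one cluster is tame, so $\kappa=1$. Apply Theorem~\ref{th:criterion} and Corollaries~\ref{cor:calculus} and~\ref{cor:rep}.

\item By Theorem~\ref{th:criterion}, a layering certifies that a query is not valid, so the problem is in coNP. Every wild type is covered by Proposition~\ref{prop:pairs} or Proposition~\ref{prop:switch}. Taking $I=O$ reduces unsatisfiability to validity.

Now let $\R$ be a representation, with $r$ vertices, of the C-DAG encoding $\varphi$. Regard the statements ``$o\in I$'' as Boolean inputs. Adding $C_o$ to both $\Z$ and $\A$ isolates its vertices in $\R_{\overline{\A}\,\underline{\Z}}$. So an edge is present in this graph for $Q_I$ exactly when it is present for $Q_O$ and each $C_o$ labelling one of its ends has $o\in I$. This is a conjunction of at most two inputs. The vertices added to $\T$ are isolated and can be ignored. By Lemma~\ref{lem:core}, the failure of $Q_I$ in $\R$ is then computed by two transitive closures: one for the ancestors of $\T$, and one for connectivity in the core. Warshall's recurrence computes each with $O(r^3)$ AND and OR gates. Hence the function ``$\varphi_I$ is satisfiable'' has a monotone circuit of size $O(r^3)$.

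Take variables $z_{i,u}$ for $1\le i\le k$ and $1\le u\le g$, and one more variable $z_*$. Let $\varphi$ have the clauses
\[
\bigvee_{u}z_{i,u},\qquad
\neg z_{i,u}\vee\neg z_{j,u},\qquad
\neg z_{i,u}\vee\neg z_{j,w}\vee z_*\qquad(i\ne j,\ u\ne w).
\]
Given a graph on $g$ vertices, enable the displayed occurrence of $z_*$ exactly when $uw$ is an edge, and enable all occurrences of the other variables. Then $\varphi_I$ is satisfiable if and only if the graph has a clique of size $k$. The bound of Alon and Boppana gives $r\ge\exp(\Omega((g/\log g)^{1/3}))$. Since $n=O(g^4)$ and $4/13<1/3$, we get $r\ge2^{n^{1/13}}$ for large $g$.

\item We use a cut-and-paste argument, as in lower bounds for automata. Apply the construction of Proposition~\ref{prop:pairs} to $\bigwedge_{i\le\nu}(z_i\vee\neg z_i)$, so that $n\le4\nu+|D|+1$. For $\alpha,\beta\in\{0,1\}^\nu$, let $\W_{\alpha,\beta}$ consist of $\W_0$, the pairs $P_{i,1-\alpha_i}$, and the pairs $C_o$ with $o$ false under $\beta$. By the claim in that proof, $Q(\W_{\alpha,\beta})$ is valid exactly when $\alpha\ne\beta$.

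Let $\R$ be a representation. By \eqref{eq:directed}, it has a directed path from $x$ to $y$ avoiding $\W_{\alpha,\alpha}$. Let $\pi_\alpha$ be a shortest one, so that the labels $x$ and $y$ occur only at its ends. Suppose that two successive labelled vertices of $\pi_\alpha$ have labels $U\ne V$, and let $\W$ contain all other clusters. The query $(\{U\},\{V\},\W,\W\cup\{U\},\emptyset)$ fails in $\R$, hence in a compatible graph. As in \eqref{eq:directed}, that graph has a directed path from $U$ to $V$ within these two clusters, so $\Gc$ contains $U\to V$. This arrow does not enter $x$, does not leave $y$, and is not a conflict arrow. Therefore $\pi_\alpha$ passes through all the stages in order.

Let $w_\alpha$ be its first vertex in stage $\nu+1$. If $w_\alpha=w_\beta$, follow $\pi_\alpha$ up to this vertex and $\pi_\beta$ from it. This directed walk avoids $\W_{\alpha,\beta}$, so $\alpha=\beta$. Hence $\R$ has at least $2^\nu$ vertices. The upper bound $2^{O(n)}$ is in Corollary~\ref{cor:rep}.\qedhere
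\end{enumerate}
\end{proof}

\begin{remark}
The two smallest wild types give very restricted hard instances. With $|D|=2$, Proposition~\ref{prop:pairs} shows that Rule 3 is coNP-complete to check when the whole C-DAG has two singletons and all other clusters are pairs. With at most one singleton per component, it is checked in linear time. With $|D|=3$ and $I=O$, Proposition~\ref{prop:switch} shows that d-separation without any mutilation is coNP-complete when each component is a single cluster or a directed cycle of length five.
\end{remark}

\section{Conclusion}

Separation in all graphs compatible with a cyclic C-DAG reduces to ordinary d-separation in its layered graphs. Tame components require one such graph and linear time, while any one wild type brings coNP-completeness and superpolynomial representations. The dichotomy concerns types, so a particular C-DAG with wild components may still be easy, for instance when $\kappa$ is small. The results decide which steps of the do-calculus are common to all compatible graphs; we do not claim that every identifiable effect can be derived by such steps.

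\end{document}
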